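# The cost of derivatives in approximation by spherical neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many neurons a spherical neural network needs to approximate every spherical polynomial of degree $n$ on $\mathbf S^d$, together with $k$ Laplace–Beltrami derivatives, to arbitrary accuracy. Suppose that the activation function satisfies an algebraic differential equation of order $\rho\ge28$ and that distinct axes of the network stay apart. We prove that the least possible number has order $n^{d-1}(1+\min\{k,n\}/\rho)$, find the asymptotic constant, and give an elementary analytic activation attaining both. Without separation of the axes, the same order is proved on the sphere for $k\le\rho$ and for $k\ge[n/2]$, and on the Euclidean ball for all $k$.

**Keywords:** Spherical neural networks; Simultaneous approximation; Laplace–Beltrami operator; Algebraic differential equations

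## 1. Introduction

A model for a field on the sphere often has to reproduce derivatives of the field as well as its values, for instance when it is substituted into a differential equation. With spherical polynomials (SPs) this costs nothing extra, since one polynomial can be near-best for a function and its Laplace–Beltrami derivatives at once. This paper studies the corresponding cost for a spherical neural network (SNN)
$$N(x)=\sum_{j=1}^{M}c_j\phi(\langle w_j,x\rangle+b_j),\qquad x\in\mathbf S^d,\quad w_j\in\mathbf R^{d+1},\quad b_j,c_j\in\mathbf R. \tag{1.1}$$

Two neuron counts are known for SPs of degree $n$. Lin, Cao and Xu [10] showed that $O(n^{d-1})$ neurons suffice for a specially constructed activation $\phi$. Lin and Cao [9] pointed out that this result does not identify such an activation. They proved that, for any smooth non-polynomial $\phi$, $O(n^d)$ neurons approximate an SP together with its first $[n/2]$ Laplace–Beltrami derivatives.

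It is natural to ask what the extra factor $n$ pays for. Is it the price of an activation that can be written down, or the price of the derivatives? If the latter, how much does each derivative cost?

We measure the complexity of an activation by the order $\rho$ of an algebraic differential equation that it satisfies. We construct an elementary activation for which $O((k+1)n^{d-1})$ neurons suffice for $k$ derivatives. For $k=[n/2]$, on the other hand, no elementary activation improves on the order $n^d$. Between these cases, for networks whose axes stay apart, the optimal width multiplied by $\rho$ is asymptotic to the number of spherical harmonics in the top $2k+1$ degrees.

Section 2 contains preliminaries and a representation of SPs. In Section 3 we state the results and compare them with earlier work. Section 4 gives the proofs.

## 2. Spherical harmonics

Throughout, $d\ge2$, $n\ge1$ and $k\ge0$. We write $A\sim B$ if $A/B$ lies between positive constants depending only on $d$. The following facts can be found in [2].

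Give $\mathbf S^d$ its normalized surface measure, with inner product $(\cdot,\cdot)$. Let $\mathbf H_\ell$ be the space of spherical harmonics of degree $\ell$, and let $\Pi_n=\bigoplus_{\ell\le n}\mathbf H_\ell$. The dimensions $D_\ell=\dim\mathbf H_\ell\sim(\ell+1)^{d-1}$ increase with $\ell$. The Laplace–Beltrami operator $\Delta$ acts on $\mathbf H_\ell$ as multiplication by $-\ell(\ell+d-1)$.

Let $p_\ell$ be the orthonormal polynomials for the probability measure $c_d(1-t^2)^{(d-2)/2}dt$ on $[-1,1]$. Denote the coefficients of $g$ in this system by $\hat g(\ell)$, and put $S_Lg=\sum_{\ell\le L}\hat g(\ell)p_\ell$. For $a\in\mathbf S^d$, the function $z_{\ell,a}=p_\ell(\langle a,\cdot\rangle)$ is a unit vector of $\mathbf H_\ell$, and
$$g(\langle a,\cdot\rangle)=\sum_{\ell}\hat g(\ell)z_{\ell,a},\qquad (z_{\ell,a},Y)=D_\ell^{-1/2}Y(a)\quad(Y\in\mathbf H_\ell). \tag{2.1}$$

On each compact subinterval of $(-1,1)$ we have
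$$|p_\ell^{(i)}(t)|\le C_i(\ell+1)^i,\qquad i\ge0, \tag{2.2}$$
by [17, Theorem 8.21.8 and (4.21.7)]. Put $I=[-1/2,1/2]$. For continuous $g$ and $K\ge0$, the Cauchy–Schwarz inequality then gives
$$\|g-S_Lg\|_{C^K(I)}^2\le C_{K,d}\sum_{\ell>L}\ell^{2K+2}|\hat g(\ell)|^2. \tag{2.3}$$

We need a triangular form of the representation in [9, Lemma 1].

**Lemma 1.** *There are $a_1,\dots,a_{D_n}\in\mathbf S^d$ such that the functions $(2+\langle a_j,x\rangle)^\ell$, $0\le\ell\le n$, $1\le j\le D_\ell$, form a basis of $\Pi_n$.*

**Proof.** If $\{Y_{\ell,i}\}$ is a basis of $\mathbf H_\ell$, then $\det(Y_{\ell,i}(a_j))_{i,j\le D_\ell}$ is a nonzero analytic function of the points. Choose points at which none of these $n+1$ determinants vanishes. By (2.1), $\{z_{\ell,a_j}\}_{j\le D_\ell}$ is a basis of $\mathbf H_\ell$. Finally, $(2+t)^\ell$ is a nonzero multiple of $p_\ell$ plus terms of lower degree. □

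## 3. The width needed for simultaneous approximation

For $\phi\in C^{2k}(\mathbf R)$, let $M(\phi;n,k)$ be the least $M$, possibly infinite, such that for every $P\in\Pi_n$ and $\varepsilon>0$ some network (1.1) satisfies
$$\|\Delta^jP-\Delta^jN\|_\infty<\varepsilon,\qquad j=0,\dots,k.$$

The *axes* of a network are the lines spanned by its nonzero inner weights. Define $M^*(\phi;n,k)$ in the same way, with the added requirement that the angles between distinct axes are bounded below by a positive number depending on $P$ but not on $\varepsilon$. Any number of neurons may share an axis, and the sizes of all parameters are unrestricted. Clearly $M\le M^*$. The networks of [9] meet this requirement, because their axes do not depend on $\varepsilon$.

For $\rho\ge1$, let $\mathcal A_\rho$ consist of the continuous functions $\phi$ that, on a dense open subset of $\mathbf R$, are infinitely differentiable and satisfy
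$$Q(\phi,\phi',\dots,\phi^{(\rho)})=0$$
for some nonzero real polynomial $Q$. The logistic function, the sine and the powers of the ReLU belong to $\mathcal A_1$. Every continuous function with finitely many elementary pieces belongs to some $\mathcal A_\rho$.

The relevant dimension is
$$T_{n,k}:=\sum_{\ell=\max\{0,n-2k\}}^{n}D_\ell\ \sim\ n^{d-1}(1+\min\{k,n\}).$$

**Theorem 1.** *Let $\rho\ge28$. The elementary function $\phi_\rho$ defined in (4.2) is real analytic, has bounded derivatives of all orders, and belongs to $\mathcal A_\rho$. For all $d$, $n$ and $k$,*
$$M^*(\phi_\rho;n,k)\le\frac{T_{n,k}}{\rho-27}+2D_n. \tag{3.1}$$

**Theorem 2.** *Let $\rho\ge1$ and $\phi\in\mathcal A_\rho\cap C^{2k}(\mathbf R)$. Then*
$$M^*(\phi;n,k)\ge\frac{T_{n,k}}{\rho+d+3}. \tag{3.2}$$
*Without any restriction on the axes,*
$$M(\phi;n,k)\ge\frac{D_n}{d+1}, \tag{3.3}$$
*and, for $k\ge1$,*
$$M(\phi;n,k)\ge\frac1{\rho+d+2}\binom{\min\{2k-1,n\}+d}{d}. \tag{3.4}$$

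Let $M_\rho(n,k)$ and $M_\rho^*(n,k)$ denote the minima over $\phi\in\mathcal A_\rho\cap C^{2k}(\mathbf R)$. Comparing the two theorems gives the answer to our question.

**Corollary 1.** *Uniformly in $\rho\ge28$, $n$ and $k$,*
$$M^*_\rho(n,k)\sim n^{d-1}\Big(1+\frac{\min\{k,n\}}{\rho}\Big). \tag{3.5}$$
*If $d$ is fixed, $\rho\to\infty$ and $\min\{k,n\}/\rho\to\infty$, then*
$$\rho\,M^*_\rho(n,k)=(1+o(1))\,T_{n,k}.$$
*The order (3.5) also holds for $M_\rho(n,k)$ when $k\le\rho$ or $k\ge[n/2]$.*

Theorem 1 extends to general targets in the usual way. Write $E_n(f)_p$ for the $L^p$ distance from $f$ to $\Pi_n$.

**Corollary 2.** *Let $1\le p\le\infty$, $\varepsilon>0$, and $\Delta^jf\in L^p(\mathbf S^d)$ for $0\le j\le k$. There is an SNN with activation $\phi_{28}$ and at most $(2k+3)D_{2n}$ neurons such that*
$$\|\Delta^jf-\Delta^jN\|_p\le C_dE_n(\Delta^jf)_p+\varepsilon,\qquad j=0,\dots,k.$$

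On the closed unit ball $\mathbf B^d\subset\mathbf R^d$, no separation is needed for any $k$. Let $M^{\mathbf B}(\phi;n,k)$ be the least $M$ such that every polynomial of degree at most $n$ is a limit in $C^{2k}(\mathbf B^d)$ of networks with $M$ neurons and arbitrary $w_j\in\mathbf R^d$.

**Theorem 3.** *Uniformly in $\rho\ge28$, $n$ and $k$,*
$$\min_{\phi\in\mathcal A_\rho\cap C^{2k}(\mathbf R)}M^{\mathbf B}(\phi;n,k)\sim n^{d-1}\Big(1+\frac{\min\{k,n\}}{\rho}\Big),$$
*and $\phi_\rho$ attains this order.*

We now compare these results with earlier work. Lin and Cao [9] use $(n+1)D_n$ neurons for $k=[n/2]$. By (3.4), this order is optimal for each fixed activation in $\bigcup_\rho\mathcal A_\rho$. For fixed $k$, Corollary 2 reaches the accuracy of their Theorem 3 with a factor of order $n$ fewer neurons. For targets with $r$ further derivatives it gives the rate $M^{-r/(d-1)}$ of [10], whereas the rate in [9], and in the recent work [8] on standard analytic activations, is $M^{-r/d}$.

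As far as we know, the faster rate had been obtained with one hidden layer only for activations built by listing a dense family of functions, a method due to Maiorov and Pinkus [11]; see also [4,5,10]. A smooth function that runs through all rational polynomials on disjoint intervals has $M^*\le D_n$ for every $k$, by Lemma 1. Thus Theorem 2 needs some hypothesis on $\phi$.

Formulas of fixed size that approximate all continuous functions go back to Boshernitzan [1] and to Laczkovich and Ruzsa [6]. Deep networks of this kind with elementary activations appear in [16,18]. Li, Yang and Zhang [7] recently constructed such deep networks for Sobolev norms, with width and depth increasing with the order of the norm. Our results concern one hidden layer and determine the dependence on that order from both sides.

The proof of Theorem 1 borrows the pasting of bumps from Rubel [15], the storage of data by Kronecker's theorem as in [18], and the use of distant thresholds from [11]. We add a schedule in which neurons pass pieces of a spline to one another, so that almost no parameter is stored twice. This yields the sharp constant. As in those works, the weights are very large, and the construction is not meant as a numerical method.

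Counting algebraically independent derivatives is classical [13]; see [19] for related constraints on networks. Such a count gives (3.4). For (3.2) we must also control large components that cancel between different axes. This is where we use separation, a condition familiar from spherical basis functions [12]. We have not proved (3.5) for unseparated networks on the sphere in the intermediate range $\rho\ll k\ll n$.

## 4. Proofs

We begin with the activation. Put $q=\rho-27$. For $(z,\delta)\in\mathbf R^2$, let
$$\omega(z,\delta)=\Big(1+\frac z{\sqrt{z^2+\delta^2}}\Big)e^{-1/(z^2+\delta^2)},\qquad \sigma_\delta(z)=\frac{\omega(z,\delta)}{\omega(z,\delta)+\omega(1-z,\delta)},$$
with $\omega(0,0)=0$. The last denominator is at least $e^{-4}$. Hence $\sigma_\delta(z)$ is smooth in $(z,\delta)$, with all partial derivatives bounded, and is analytic where $\delta\ne0$. Also $\sigma_0(z)=0$ for $z\le0$ and $\sigma_0(z)=1$ for $z\ge1$.

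Name the coordinates of $y\in\mathbf R^{q+10}$ as
$$y=(c_0,\dots,c_{q-1},\alpha,\beta_1,\beta_2,\beta_3,\gamma,\tau,\kappa,\lambda,\mu_1,\mu_2).$$
Set
$$e_i=\gamma\tau^i\prod_{l=0}^{i-1}(\kappa-l)\prod_{l=i+1}^{q-1}(\lambda+l), \tag{4.1}$$
$$B(X;y,\delta,\eta)=\big[\sigma_\delta(\alpha X-\beta_1)-\sigma_\delta(\alpha X-\beta_2)\big](X^2+\eta)^{\lambda/2}\sum_{i=0}^{q-1}\big[c_i+e_i\sigma_\delta(\alpha X-\beta_3)\big]X^i .$$
When $\alpha>0$ and $\beta_1<\beta_2$, we call $B(X;y,0,0)$, $X>0$, a *bump*. It vanishes outside its *base* $[\beta_1/\alpha,(\beta_2+1)/\alpha]$ and does not depend on $\mu_1,\mu_2$.

Next we let the parameters vary. Put $\zeta(\theta,r)=\sin\theta/(1+1/r-\cos\theta)$. For $s\ge3$, define
$$v(s)=\frac1\pi\arctan\zeta(2\pi s,s),\qquad \delta(s)=e^{-\sqrt s},$$
$$\theta_i(s)=\frac{\log s}{\big[2+\cos\big(2\pi\sqrt2\,(s+v(s))\big)\big]^i},\qquad y_i(s)=\zeta(\theta_i(s),\log s),\qquad 0\le i\le q+10 .$$
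Let $y(s)=(y_1(s),\dots,y_{q+10}(s))$, with last two coordinates $\mu_1(s),\mu_2(s)$, and let $X(s)=\mu_1(s)-\mu_2(s)v(s)$. Finally, put
$$\begin{aligned}\Psi(s)&=\sigma_{\delta(s)}\big(y_0(s)\sin^2\pi s-1\big)\,B\big(X(s);y(s),\delta(s),1/s\big),\\ \phi_\rho(t)&=(\delta\Psi)\big(\sqrt{9+t^2}\big).\end{aligned} \tag{4.2}$$

**Lemma 2.** *Every derivative of either factor of $\Psi$, including that of order zero, is $O(e^{C\log^2s})$, where $C$ depends on $q$ and the order. The function $\phi_\rho$ is an analytic Schwartz function and belongs to $\mathcal A_\rho$.*

**Proof.** All denominators and radicands are positive, so $\phi_\rho$ is analytic. We have $|y_i|\le\log s$ and $|X|\le2\log s$, and each derivative of $v$ and $y_i$ grows at most polynomially. Also $(X^2+1/s)^{\lambda/2}\le e^{C\log^2s}$. The chain rule gives the stated estimate, and the factor $\delta(s)$ gives rapid decay.

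The function $\phi_\rho$ lies in a field obtained from $\mathbf C(t)$ by successively adjoining square roots and the following functions:

- $\log s$, $\delta$, $e^{2\pi\mathrm is}$, $v$ and $e^{2\pi\mathrm i\sqrt2(s+v)}$;
- the $q+11$ functions $e^{\mathrm i\theta_j}$;
- two exponentials for each of the four occurrences of $\sigma$;
- $\log(X^2+1/s)$ and $(X^2+1/s)^{\lambda/2}$.

Each is an exponential, logarithm or arctangent of an earlier element, so the field is closed under differentiation. Its transcendence degree over $\mathbf C$ is at most $1+5+(q+11)+8+2=\rho$. Hence $\phi_\rho,\dots,\phi_\rho^{(\rho)}$ satisfy a nonzero complex polynomial equation. Its real or imaginary part is the required equation. □

Since $\phi_\rho$ is even, the function $\psi=\arctan+\,c\phi_\rho$ satisfies $\psi(t)+\psi(-t)=2c\phi_\rho(t)$. For small $c>0$ it is therefore a strictly increasing elementary sigmoid that needs at most twice as many neurons.

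In the next two lemmas, a *neuron* is a univariate function $c\phi_\rho(wX+b)$. One neuron can reproduce arbitrarily many bumps.

**Lemma 3.** *Let $X_l=X_0+lH$, $0\le l\le L$, where $X_0<1$ and $X_L>3$. For $0\le l<L$, let $b_l$ be a bump with base in $(X_l,X_{l+1})$. Then $\sum_lb_l$ is a limit of neurons in $C^\infty[1,3]$.*

**Proof.** Put $\xi=(X-X_0)/H$, and choose $\Lambda$ such that $\Lambda\sin^2\pi\xi\ge2$ on all the bases. Let $y^l$ be a parameter vector of $b_l$ with $\mu_1=X_l+H/2$ and $\mu_2=H$. Choose $\vartheta,\vartheta_{l,i}\in(0,2\pi)$ with $\cot(\vartheta/2)=\Lambda$ and $\cot(\vartheta_{l,i}/2)=y^l_i$.

Consider the $1$-periodic functions
$$f_{l,i}(u)=\big[2+\cos2\pi\big(u+\sqrt2(l+\tfrac12)\big)\big]^{-i},\qquad 0\le l<L,\quad1\le i\le q+10.$$
The complex poles of $f_{l,i}$ have order $i$, and the sets of poles for different $l$ are disjoint. Thus these functions and the constant $1$ are linearly independent. A nontrivial rational combination of them has only countably many zeros, so we can fix a real $u$ at which their values are rationally independent. By Kronecker's theorem, there is a sequence of reals $A\to\infty$ along which $A\to\vartheta$ and $Af_{l,i}(u)\to\vartheta_{l,i}$ modulo $2\pi$.

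Since $\sqrt2$ has bounded partial quotients, any $R$ consecutive multiples of it are $O(1/R)$-dense modulo $1$. Choose an integer $m\in[e^A,e^A+A^2]$ with $\sqrt2m=u+O(A^{-2})$ modulo $1$. Then $\log m=A+o(1)$, and
$$\log m\to\vartheta,\qquad f_{l,i}(\sqrt2m)\log m\to\vartheta_{l,i}\pmod{2\pi}. \tag{4.3}$$
In particular, $y_0(m+\xi)\to\Lambda$ in $C^\infty[0,L]$.

We claim that $\Psi(m+\xi)\to\sum_lb_l(X)$ uniformly, with all derivatives, for $X$ in a small closed neighborhood of $[1,3]$.

First consider the set where $l<\xi<l+1$ and $\Lambda\sin^2\pi\xi\ge1/2$. There
$$v(m+\xi)=l+\tfrac12-\xi+O(1/m),\qquad \theta_i(m+\xi)=f_{l,i}(\sqrt2m)\log m+O(m^{-1}\log m),$$
and the error bounds hold for every derivative. By (4.3), $y(m+\xi)\to y^l$ and $X(m+\xi)\to X_0+H\xi=X$. So the limit of $\Psi(m+\xi)$ is $\sigma_0(\Lambda\sin^2\pi\xi-1)b_l(X)=b_l(X)$.

On the set where $\Lambda\sin^2\pi\xi\le1/2$, all the bumps vanish. The argument $y_0\sin^2\pi\xi-1$ is eventually at most $-1/4$ and has bounded derivatives. Now $\sigma_0$ vanishes on the negative axis, and each derivative of $\delta(s)$ is $O(\delta(s))$. Therefore the first factor of $\Psi$ and each of its derivatives are $O(e^{-\sqrt m})$. By Lemma 2, $\Psi$ tends to zero there with all derivatives. This proves the claim.

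Finally, $\sqrt{9+(m+\xi)^2}-m\to\xi$ and $e^{\sqrt m}\delta(m+\xi)\to1$ with all derivatives. Hence the neurons $e^{\sqrt m}\phi_\rho(m+\xi)$ converge as required. □

**Lemma 4.** (a) *A linear combination of $r$ consecutive powers of $X$ is a limit in $C^\infty[1,3]$ of sums of $\lceil r/q\rceil$ neurons.*

(b) *For each $K\ge0$, sums of $\lceil(K+1)/q\rceil+1$ neurons are dense in $C^K[1,3]$.*

**Proof.** For $\alpha=1$, $\beta_1=0$, $\beta_2=3$ and $\gamma=0$, the bump equals $X^\lambda\sum_{i<q}c_iX^i$ on $[1,3]$. So (a) follows from Lemma 3 with $L=1$.

For (b), put $R=\lceil(K+1)/q\rceil$, and extend the target $g$ to a $C^K$ function supported in $(1/2,4)$. For $h>0$ and $\nu\in\mathbf Z$, put
$$t_\nu=(\nu R-\tfrac12)h,\qquad \gamma_\nu=\frac{g^{(K)}(t_\nu)-g^{(K)}(t_{\nu-1})}{K!},\qquad \eta_\nu(X)=\sigma_0\Big(\frac{3(X-t_\nu)}h\Big).$$
Consider the smoothed spline
$$U=\sum_\nu\gamma_\nu\eta_\nu(X)(X-t_\nu)^K.$$
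By scaling, the $K$th derivative of $\eta_\nu(X)(X-t_\nu)^K$ is bounded independently of $h$. Telescoping gives $U^{(K)}=g^{(K)}(t_{\nu-1})+O(|\gamma_\nu|)$ on $[t_\nu,t_{\nu+1}]$, so $U^{(K)}\to g^{(K)}$ uniformly as $h\to0$. Both $U$ and $g$ vanish for $X\le1/2$. Thus $U\to g$ in $C^K[1,3]$, and it suffices to approximate $U$.

For a polynomial $p$ and $0\le r<R$, let $[p]_r$ be the part of $p$ with exponents $rq,\dots,rq+q-1$. Put
$$U_r=\sum_\nu\gamma_\nu\eta_\nu\,[(X-t_\nu)^K]_r,\qquad \chi_m=\sigma_0(3X/h-3m),\qquad b_m=(\chi_m-\chi_{m+R})\,U_{m\bmod R}.$$
The factors $\chi_m-\chi_{m+R}$ sum to $1$ over each residue class modulo $R$. Hence $U=\sum_{m\in\mathbf Z}b_m$.

Each $b_m$ is a bump with base $[mh,(m+R+\frac13)h]$. Indeed, on this interval every $\eta_\nu$ is constant, except the one with $m<\nu R\le m+R$. The constant ones supply the coefficients $c_i$, with $\lambda=(m\bmod R)q\le K$. If the exceptional $\gamma_\nu$ is zero, take $\gamma=0$. Otherwise $t_\nu>0$, and the remaining coefficients
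$$\gamma_\nu\binom K{\lambda+i}(-t_\nu)^{K-\lambda-i},\qquad 0\le i<q,$$
have the form (4.1) with $\kappa=K-\lambda$, $\tau=-1/t_\nu$ and a suitable $\gamma$.

Now regroup the $b_m$ by residue classes modulo $R+1$. Within one class, the bases lie in the adjacent intervals $((m-\frac13)h,(m+R+\frac23)h)$, all of length $(R+1)h$. Only finitely many meet $[1,3]$. By Lemma 3, one neuron suffices for each of the $R+1$ classes. □

**Proof of Theorem 1.** Lemma 2 gives the properties of $\phi_\rho$. By Lemma 1,
$$P(x)=\sum_{j\le D_n}g_j(2+\langle a_j,x\rangle),$$
where $g_j$ involves only the exponents $\ell\le n$ with $D_\ell\ge j$. These exponents are consecutive; let $r_j$ be their number. By Lemma 4, $g_j$ is a limit in $C^{2k}[1,3]$ of sums of at most $\min\{r_j,2k+1\}/q+2$ neurons. The resulting SNNs have fixed axes and converge to $P$ in $C^{2k}(\mathbf S^d)$. Since $\sum_j\min\{r_j,2k+1\}=T_{n,k}$, we obtain (3.1). □

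**Proof of Corollary 2.** The de la Vallée Poussin type operator $V_n$ maps into $\Pi_{2n}$, commutes with $\Delta$, and satisfies $\|f-V_nf\|_p\le C_dE_n(f)_p$ [9, Lemmas 4 and 5]. Apply Theorem 1 to $V_nf$ and use $T_{2n,k}\le(2k+1)D_{2n}$. □

For the lower bounds we use the following standard facts about semialgebraic sets and maps [3].

- Sets defined from semialgebraic conditions by quantifiers are semialgebraic.
- Closures and semialgebraic images do not increase dimension. A semialgebraic set of positive measure contains a cube.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on a cube is $C^1$ on an open subset of full measure.
- In a semialgebraic family of univariate functions, each member is piecewise continuous and monotone, with a uniformly bounded number of pieces.

Write $J^K_tg=(g(t),\dots,g^{(K)}(t))$ for the jet of $g$ at $t$.

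**Lemma 5.** *If $\phi\in\mathcal A_\rho\cap C^K(\mathbf R)$, then all the jets $J^K_t\phi$ lie in one semialgebraic set of dimension at most $\rho$. The jets of all sums of $m$ functions $c\phi(wt+b)$ lie in one semialgebraic set $W_m$ of dimension at most $m(\rho+2)$.*

**Proof.** We show by induction on $\deg Q$ that the jets of all smooth local solutions of $Q=0$ lie in a closed semialgebraic set $Z_Q$ of dimension at most $\rho$. If $Q$ is constant, there are no solutions. Otherwise let $u_r$ be the last variable occurring in $Q(u_0,\dots,u_\rho)$, and put $Q_1=\partial Q/\partial u_r$.

At points where $Q_1\ne0$ along a solution, differentiating the equation expresses all higher derivatives rationally through $J_t^r\phi$, with powers of $Q_1$ as denominators. The jet then lies in a rational image $Z$ of the set $\{Q=0,\ Q_1\ne0\}\subset\mathbf R^{r+1}$, so $\dim Z\le r$. Every other point either is a limit of such points or has a neighborhood on which the solution satisfies $Q_1=0$. We may therefore take $Z_Q=\overline Z\cup Z_{Q_1}$.

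By continuity, $J_t^K\phi\in Z_Q$ for every real $t$. For the second assertion, note that the jet of $c\phi(wt+b)$ is a polynomial function of $c$, $w$ and a jet of $\phi$. □

Let $\mathcal P_L$ be the space of univariate polynomials of degree at most $L$, with orthonormal basis $p_0,\dots,p_L$. Distances between linear maps are measured in the operator norm. The next lemma needs no bound on $\|A\|$, which is what lets us handle cancellation.

**Lemma 6.** *Let $0\le r\le K$, and let $\mathcal T\subset I$ be a finite set with more than $(K+1)L$ points. There is a constant $C$ with the following property. If $A$ is a linear map from a Euclidean space to $\mathcal P_L$, and each $J_t^KA$, $t\in\mathcal T$, is within $\varepsilon$ of a map of rank at most $r$, then $A$ is within $C\varepsilon$ of a map of rank at most $r$.*

**Proof.** The Wronskian of an $(r+1)$-dimensional subspace $W\subset\mathcal P_L$ is a nonzero polynomial of degree at most $(K+1)L$. So $J^K_t$ is injective on $W$ for some $t\in\mathcal T$. By compactness of the Grassmannian, there is $c>0$ such that every such $W$ has a $t\in\mathcal T$ with $|J_t^KG|\ge c\|G\|$ on $W$.

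We may suppose that $A$ has rank greater than $r$. Let $\varsigma$ be its $(r+1)$th singular value, which is its distance from the maps of rank at most $r$. Let $E$ be spanned by its first $r+1$ right singular vectors. Taking $W=AE$, we find $t$ with $|J_t^KAu|\ge c\varsigma$ for all unit vectors $u\in E$. Any map of rank at most $r$ annihilates one such vector. Hence $c\varsigma\le\varepsilon$. □

**Proof of Theorem 2.** We first prove (3.2). Suppose that $M=M^*(\phi;n,k)$ is finite, and put $K=2k-1$.

*Step 1: reduction to polynomials.* Fix $P\in\Pi_n$ and a sequence of admissible networks with errors tending to zero. Group the neurons by axes, assigning constant neurons to any axis. After passing to a subsequence, the networks have the form
$$N=\sum_{j=1}^{s}g_j(\langle a_j,\cdot\rangle),\qquad |\langle a_i,a_j\rangle|\le1-\eta\quad(i\ne j),$$
where $a_j\in\mathbf S^d$ and $g_j$ is a sum of $m_j\ge1$ neurons. Here $\eta>0$, $s$ and the $m_j$ are fixed, and $\sum m_j=M$.

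Call $j$ *light* if $r_j:=m_j(\rho+2)\le K$, and *heavy* otherwise. For $k=0$ all indices are heavy, and no jets occur below.

By (2.1) and (2.2), there is $L\ge n$ such that $|(z_{\ell,a_i},z_{\ell,a_j})|\le1/(2M)$ for $\ell>L$ and $i\ne j$, throughout the sequence. The corresponding Gram matrices have all eigenvalues at least $1/2$. Consequently,
$$\sum_j\sum_{\ell>L}\ell^{4k}|\hat g_j(\ell)|^2\le2\|\Delta^k(N-P)\|_2^2\to0 .$$
Put $G_j=S_Lg_j$. For light $j$, (2.3) gives $g_j-G_j\to0$ in $C^K(I)$. The sum $\sum_jG_j(\langle a_j,\cdot\rangle)$ is the projection of $N$ onto $\Pi_L$, so it tends to $P$.

For each $L$, fix a set $\mathcal T_L\subset I$ of $2kL+1$ points. By Lemma 5, $P$ has the following property: for every $\varepsilon>0$ there are $a_j\in\mathbf S^d$, $G_j\in\mathcal P_L$ and $v_{j,t}\in W_{m_j}$ such that
$$\Big\|P-\sum_jG_j(\langle a_j,\cdot\rangle)\Big\|_2\le\varepsilon,\qquad |J_t^KG_j-v_{j,t}|\le\varepsilon\quad(j\text{ light},\ t\in\mathcal T_L). \tag{4.4}$$

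*Step 2: differentiation with respect to the target.* For fixed $(L,s,m_1,\dots,m_s)$, the polynomials with this property form a semialgebraic set. Countably many such sets cover $\Pi_n$, so one of them contains a cube $\Omega$. Fix its data. On $\Omega\times(0,1)$, select $a_j$, $G_j$ and $v_{j,t}$ as semialgebraic functions of $(P,\varepsilon)$ satisfying (4.4).

Let $\mathcal E_\varepsilon(P)$ be the vector of all the differences in (4.4). Each coordinate is $O(\varepsilon)$. On each segment parallel to an edge of $\Omega$, it has a bounded number of monotone pieces, uniformly in the segment and in $\varepsilon$. Fubini's theorem gives
$$\int_\Omega\|\mathrm d\mathcal E_\varepsilon\|=O(\varepsilon),$$
where $\mathrm d$ is the differential in $P$. So for each $\varepsilon$ there is a point of $\Omega$ near which all the selections are $C^1$ and at which $\|\mathrm d\mathcal E_\varepsilon\|=O(\varepsilon)$. We work at this point.

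The map $v_{j,t}$ takes values in a set of dimension at most $r_j$, so $\operatorname{rank}\mathrm dv_{j,t}\le r_j$. Likewise $\operatorname{rank}\mathrm da_j\le d$. For light $j$ we have $J^K_t\,\mathrm dG_j=\mathrm dv_{j,t}+O(\varepsilon)$ for all $t\in\mathcal T_L$. By Lemma 6,
$$\mathrm dG_j=A_j+O(\varepsilon),\qquad \operatorname{rank}A_j\le r_j.$$

*Step 3: counting dimensions.* Let $E\subset\Pi_n$ be the common kernel of all the $\mathrm da_j$ and of the $A_j$ with $j$ light. Then
$$\dim E\ge\dim\Pi_n-sd-\sum_{j\text{ light}}r_j .$$
Apply the first component of $\mathrm d\mathcal E_\varepsilon$ to a unit vector $H\in E$. The terms containing $\mathrm da_j$ vanish, and the light terms are $O(\varepsilon)$. Thus
$$H=\sum_{j\text{ heavy}}(\mathrm dG_jH)(\langle a_j,\cdot\rangle)+O(\varepsilon).$$
Projecting onto $\Pi_n$ shows that $H$ is within $O(\varepsilon)$ of the span of the $z_{\ell,a_j}$ with $\ell\le n$ and $j$ heavy. For small $\varepsilon$, the orthogonal projection onto this span is therefore injective on $E$. If there are $f$ heavy indices, we get
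$$\dim E\le\sum_{\ell\le n}\min\{f,D_\ell\}\le\dim\Pi_n-T_{n,k}+(2k+1)f .$$
Each heavy index satisfies $2k+1\le r_j+1$. Comparing the two bounds for $\dim E$ gives
$$T_{n,k}\le\sum_{j=1}^s(r_j+d+1)\le M(\rho+d+3),$$
which is (3.2).

Now let $M=M(\phi;n,k)$ be finite. The projection of a network onto $\mathbf H_n$ is a linear combination of $M$ functions $z_{n,a}$. These combinations form a semialgebraic set of dimension at most $M(d+1)$, which must be dense in $\mathbf H_n$. This proves (3.3).

For (3.4), put $K=\min\{2k-1,n\}$. Elliptic regularity in $L^p$, $p>d$, and the Sobolev embedding give
$$\|u\|_{C^{2k-1}}\le C(\|u\|_\infty+\|\Delta^ku\|_\infty).$$
Use $x_1,\dots,x_d$ as coordinates near the north pole. The Taylor polynomials of order $K$ of the networks at the pole must then be dense among all polynomials of degree at most $K$ in these coordinates. The Taylor coefficients of one neuron are polynomials in $c_j$, $w_j$ and one jet of $\phi$. By Lemma 5, $\binom{K+d}d\le M(\rho+d+2)$. □

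**Proof of Theorem 3.** Every polynomial of degree at most $n$ on $\mathbf R^d$ is a sum of $\binom{n+d-1}{d-1}$ ridge polynomials of degree at most $n$ [14]. By Lemma 4, each needs at most $\min\{n+1,2k+1\}/q+2$ neurons. This gives the upper bound.

For the lower bound, let $M=M^{\mathbf B}(\phi;n,k)$ be finite. Regard functions on $\mathbf B^d$ as functions of $x=(x',x_{d+1})\in\mathbf S^d$ that depend only on $x'$. The polynomials of degree at most $n$ become the part of $\Pi_n$ that is even in $x_{d+1}$. A network becomes
$$N=\sum_{j=1}^Mg_j(\langle a_j,x'\rangle),\qquad a_j\in\mathbf S^{d-1},$$
where each $g_j$ is one neuron. Convergence to $P$ in $C^{2k}(\mathbf B^d)$ implies that $N-P$ and $\Delta^k(N-P)$ tend to zero in $L^2(\mathbf S^d)$.

Projection onto $\mathbf H_n$, as for (3.3), gives $Md\ge\binom{n+d-1}{d-1}$. It remains to prove $M\ge c_dn^{d-1}\min\{k,n\}/\rho$ when $k\ge d$.

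We use the standard orthonormal basis [2]
$$Y_{\ell,h}(x)=h(x')\,p_{m,\ell-m}(x_{d+1})$$
of $\mathbf H_\ell$. Here $h$ runs through homogeneous harmonic polynomials of degrees $m\le\ell$ that are orthonormal on $\mathbf S^{d-1}$. The $p_{m,i}$ are the orthonormal polynomials for the measure of Section 2 multiplied by $(1-t^2)^m$. For fixed $m$, the numbers $|p_{m,i}(0)|$ with $i$ even are positive and have a positive limit [17, Theorem 8.21.8].

For each $h$ of degree $m\le n$, put
$$F_h(t)=\frac12\sum_jh(a_j)\big(g_j(t)+(-1)^mg_j(-t)\big).$$
Then $\hat F_h(\ell)=0$ when $\ell-m$ is odd, and (2.1) gives
$$(N,Y_{\ell,h})=D_\ell^{-1/2}p_{m,\ell-m}(0)\,\hat F_h(\ell),\qquad \ell\ge m. \tag{4.5}$$
Since $k\ge d$, it follows that
$$\sum_{\ell>n}\ell^{2k}|\hat F_h(\ell)|^2\le C\|\Delta^k(N-P)\|_2^2,$$
with $C$ independent of the network. By (2.3), $F_h-S_nF_h\to0$ in $C^{k-1}(I)$.

Fix $R=\lceil(n+1)/k\rceil$ points of $I$, and let $\mathcal JF$ list the jets of order $k-1$ of all the $F_h$ at these points. By Hermite interpolation and (4.5), a fixed linear map $A$ recovers from $\mathcal J(S_nF)$ the projection of $N$ onto $\Pi_n$. Therefore $A\mathcal JF\to P$.

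The vector $\mathcal JF$ is a polynomial function of the following data for each neuron: the point $a_j$, two scalar weights, and $2R$ jets of $\phi$. By Lemma 5, it lies in a fixed semialgebraic set of dimension at most $M(d+1+2R\rho)$. As $P$ was arbitrary,
$$\binom{n+d}d\le M(d+1+2R\rho).$$
Since $R\le3n/\min\{k,n\}$, the required bound follows. □
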